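\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\K}{\mathsf{K}}

\title{Causal strong invariance principles in\\ Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strong invariance principle couples the partial sums of a Markov chain with a Wiener process. We ask how accurate the coupling can be when it is causal, that is, when one process is built from the other in real time. Consider a geometrically ergodic chain and a multivariate functional with all moments and a nonsingular asymptotic covariance. Suppose that $k$ is the first order, beyond the second, at which a long-run cumulant is nonzero. We show that the optimal exponent of $n$ in the almost sure error is $1/\{2+(k-2)2^k\}$. Every larger exponent is attained, in either direction and from any initial distribution, and no smaller one is attainable for the stationary chain. The exponent is $1/10$ when there is long-run skewness and $1/34$ for the simple random walk. When the Wiener process is built from the chain, we also allow finitely many moments and polynomial ergodicity of sufficiently high order, at the price of the usual moment term in the exponent. No $1$-step minorization is needed. We give applications to stopping rules and batch means.
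\end{abstract}

\section{Introduction}
\label{sec:intro}

Markov chain Monte Carlo (MCMC) estimates an expectation by averaging along one trajectory, whose length is often decided while the simulation runs. The theory of such decisions compares the output with Brownian motion \citep{glynn1992,jones2006,vats2019}, and its main tool is the strong invariance principle (SIP). An SIP keeps two paths close, but it says nothing about what is known at each time. A stopping time for one of the two processes may therefore depend on the future of the other. In this paper we find what it costs to rule this out.

Let $\{X_t\}_{t\ge0}$ be a Markov chain with stationary distribution $\pi$, let $f$ be an $\R^d$-valued function with mean zero under $\pi$, and put $S_n=\sum_{t=1}^n f(X_t)$. Let $\Sigma$ be the asymptotic covariance matrix. For a coupling of the chain with a standard $d$-dimensional Wiener process $W$, write
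\[
\Delta_n=\max_{0\le t\le n}\big\Vert S_t-\Sigma^{1/2}W(t)\big\Vert,
\]
where $t$ runs over the integers. An SIP with exponent $\gamma$ is a coupling under which $\Delta_n=\bigO(n^\gamma)$ with probability 1.

For independent and identically distributed (iid) summands, \cite{kmt1975,kmt1976} (KMT) obtain the error $o(n^{1/p})$ under $p>3$ moments and $\bigO(\log n)$ under exponential moments. \cite{einmahl1989} and \cite{zaitsev1998} prove multivariate versions. \cite{merlevede2015} reach the logarithmic rate for bounded univariate functionals of geometrically ergodic chains with a $1$-step minorization, and \cite{bashtova2022} reach it for multivariate regenerative processes with exponential moments. Recently, \cite{liwu2026} obtained $o(n^{1/p})$ in every dimension for functions of iid innovations, under a dependence condition with a sharp exponent.

For chains without a $1$-step minorization, \cite{banerjee2024} use wide-sense regeneration to extend the rate of \cite{csaki1995} to multivariate functionals. With somewhat more than $2+\delta$ moments, their error is $\bigO(n^{\max\{1/(2+\delta),1/4\}}\log n)$. \cite{pengel2024} track the dependence on the dimension. Under a geometric drift condition, they obtain the exponent $1/p$ with a $1$-step minorization and $1/4+1/\{4(p-1)\}$ without one, in both cases up to a logarithm.

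None of these results requires the coupling to respect the order of time. The KMT scheme fixes the sum over a long block first and fills in the block afterwards. The Skorokhod embedding does proceed forwards, but on a random clock. Its error is at least of order $n^{1/4}$ \citep{kiefer1969}, and it does not extend to vectors \citep{monrad1991}.

We call a coupling causal if the Wiener process is generated from the chain without looking ahead, or if the chain is so generated from the Wiener process. The accuracy of causal couplings is governed by the numbers
\begin{equation}
\label{eq:gamma}
\gamma_k=\frac{1}{2+(k-2)2^k},\qquad
\gamma_3=\frac1{10},\quad \gamma_4=\frac1{34},\quad \gamma_5=\frac1{98},
\end{equation}
where $k\ge3$ is the first order beyond the second at which a long-run cumulant of $S_n$ is nonzero. For a stationary geometrically ergodic chain, a functional with all moments and a nonsingular $\Sigma$, we show in Section~\ref{sec:main} that causal couplings attain every exponent above $\gamma_k$ and none below it. Thus the KMT rate is out of their reach, but they do much better than $n^{1/4}$. Under the assumptions of \cite{banerjee2024}, the exponent $1/4$ can be replaced by any number larger than $1/10$, with a Wiener process that is built as the chain runs. We know of no earlier determination of the causal exponent, even for iid summands in one dimension.

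Section~\ref{sec:app} applies the results to stopping rules and to the batch means estimator. The proofs of the theorems are in the appendices.

\section{Definitions and main result}

\subsection{Markov chains and causal couplings}

Let $\{X_t\}_{t\ge0}$ be a $\pi$-Harris ergodic Markov chain with kernel $P$ on a standard Borel space $\X$, and let
\[
\beta(n)=\int\Vert P^n(x,\cdot)-\pi\Vert_{TV}\,\pi(dx).
\]
For $2<p<\infty$, we say that condition A$(p)$ holds if, for some $r>p$,
\begin{equation}
\label{eq:Ap}
\E_\pi\Vert f(X)\Vert^r<\infty\qquad\text{and}\qquad\sum_{n\ge1}\beta(n)^{1/p-1/r}<\infty.
\end{equation}
Condition A$(\infty)$ means that A$(p)$ holds for every finite $p>2$. Given the moment assumption, the series in \eqref{eq:Ap} converges if the chain is geometrically ergodic. It also converges if the chain is polynomially ergodic of order $\xi>pr/(r-p)$, in the sense that $\beta(n)=\bigO(n^{-\xi})$.

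For a multi-index $\alpha$, let $\mathrm{cum}_\alpha(S_n)$ be the corresponding joint cumulant of the coordinates of $S_n$ under stationarity. The next lemma is proved in Appendix~\ref{app:prelim}.

\begin{lemma}
\label{lm:cum}
Under A$(p)$, the long-run cumulants $\kappa_\alpha=\lim_{n}n^{-1}\mathrm{cum}_\alpha(S_n)$ exist for $1\le|\alpha|\le p$.
\end{lemma}

The long-run cumulants of order two form the matrix $\Sigma$. For an integer $k$ with $3\le k\le p+1$, we say that the sums are \emph{Gaussian below order $k$} if $\kappa_\alpha=0$ whenever $3\le|\alpha|<k$. For $k=3$ this is no restriction.

\begin{definition}
A coupling of $X$ and $W$ is \emph{chain-driven} if there is a random element $\Xi$, independent of $X$, such that $(W(s))_{s\le t}$ is a measurable function of $(X_0,\dots,X_t,\Xi)$ for each integer $t\ge0$. It is \emph{Wiener-driven} if there is a $\Xi$, independent of $W$, such that each $X_t$ is a measurable function of $(W(s))_{s\le t}$ and $\Xi$. It is \emph{causal} if it is of either kind.
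\end{definition}

This is the notion of causality used in optimal transport \citep{lassalle2018,acciaio2020}. One cannot usefully ask for both kinds at once. For iid non-Gaussian summands, $S_n-\Sigma^{1/2}W(n)$ would then be a martingale. Each increment would have second moment at least the squared Wasserstein distance between the two step distributions, so the mean square error would grow linearly.

\subsection{Main result}
\label{sec:main}

Recall $\gamma_k$ from \eqref{eq:gamma}. We begin with existence.

\begin{theorem}
\label{thm:upper}
Suppose that A$(p)$ holds for some $p\in(2,\infty]$, that $\Sigma$ is positive definite, and that the sums are Gaussian below order $k$. Fix any initial distribution and any $\gamma>\max\{1/p,\gamma_k\}$.
\begin{enumerate}[(a)]
\item There is a chain-driven coupling with $\Delta_n=\bigO(n^\gamma)$ with probability 1.
\item If $p=\infty$, there is also a Wiener-driven coupling with this property.
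\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The exponent $\gamma_k$ cannot be lowered, and this holds for each individual chain that satisfies the following assumptions.

\begin{theorem}
\label{thm:lower}
Let $k\ge3$. Suppose that the chain is stationary, that A$(p)$ holds for some $p>1/\gamma_k$, and that $\Sigma$ is positive definite. Suppose also that the sums are Gaussian below order $k$, and that $\kappa_\alpha\ne0$ for some $|\alpha|=k$. Then there is a constant $C$ such that every causal coupling satisfies
\[
\limsup_{n\to\infty}\Pr(\Delta_n\le\varepsilon n^{\gamma_k})\le C\varepsilon\qquad\text{for all }\varepsilon>0.
\]
In particular, $\limsup_n n^{-\gamma_k}\Delta_n>0$ with probability 1.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
For iid Bernoulli trials with success probability in $(0,1)$, the optimal causal exponent is $1/10$ unless that probability is $1/2$, in which case it is $1/34$. The term $1/p$ in Theorem~\ref{thm:upper} is the usual moment obstruction: for iid summands, an SIP of any kind with exponent $\gamma$ forces a finite moment of order $1/\gamma$. We do not determine whether the endpoint $\gamma=\gamma_k$ is attained.
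\end{remark}

The case $k=3$ applies under the hypotheses of \citet[Theorem 2]{banerjee2024}.

\begin{corollary}
\label{cor:mcmc}
Suppose that $\E_\pi\Vert f(X)\Vert^{2+\delta+\delta^*}<\infty$ for some $\delta,\delta^*>0$, and that $\Sigma$ is positive definite. Let the chain be geometrically ergodic, or polynomially ergodic of order $\xi>(2+\delta)\{1+(2+\delta)/\delta^*\}$. If $\delta<8$, some chain-driven coupling has $\Delta_n=o(n^{1/(2+\delta)})$ with probability 1. If $\delta\ge8$, then for each $\varepsilon>0$ some chain-driven coupling has $\Delta_n=\bigO(n^{1/10+\varepsilon})$ with probability 1.
\end{corollary}

\begin{proof}
Condition A$(p)$ holds with $r=2+\delta+\delta^*$ and some $p>2+\delta$. Apply Theorem~\ref{thm:upper} with $k=3$.
\end{proof}

When the coupling is allowed to fail only with very small probability, a second sequence of exponents appears:
\[
\bar\gamma_k=\frac1{2+(k-2)2^{k-1}},\qquad\bar\gamma_3=\frac16,\quad\bar\gamma_4=\frac1{18}.
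\]

\begin{theorem}
\label{thm:high}
Suppose that the chain is stationary, that A$(\infty)$ holds, that $\Sigma$ is positive definite, and that the sums are Gaussian below order $k$.
\begin{enumerate}[(a)]
\item Let $\gamma>\bar\gamma_k$ and $q>0$. For each $n$ there are causal couplings of both kinds with $\Pr(\Delta_n>n^\gamma)\le Cn^{-q}$, where $C$ does not depend on $n$.
\item Let $0<\gamma<\bar\gamma_k$, and suppose that $\kappa_\alpha\neq0$ for some $|\alpha|=k$. For all large $n$, every causal coupling has $\Pr(\Delta_n>n^\gamma)>1/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper} for (a) and Appendix~\ref{app:lower} for (b).
\end{proof}

\begin{remark}
Here is an informal account of the exponents. Suppose the error is to stay of order $R$. Measure space in units of $R$ and time in units of $R^2$, and consider the conditional moments of the error given the past of the constructed process. The mismatch of cumulants pushes the $k$th moment at speed $v=R^{2-k}$. A drift in the $j$th moment can be offset only by letting the $(j-1)$th moment fluctuate with a volatility of the same size. Keeping that moment bounded then needs a drift equal to the square of its volatility. So the moments of orders $k-1,k-2,\dots,0$ have volatilities $v,v^2,\dots,v^{2^{k-1}}$. The moment of order zero is the conditional probability that the coupling has not failed, and nothing can restore it. The coupling thus lasts for $v^{-2^k}$ units of time, that is, for $R^{1/\gamma_k}$ steps. If failure must be very rare, the cascade has to end at order one, which gives $\bar\gamma_k$.
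\end{remark}

\begin{remark}
The construction prescribes the conditional law of one process given the past of the other, and then samples by Bayes' rule. This is the intertwining idea of \cite{rogers1981} and \cite{diaconis1990}, used here in an approximate form. The dependence of the chain is handled by a finite-order version of the eigenvalue expansion of \cite{nagaev1957}. That matching moments improves a block coupling goes back to \cite{csorgo1975}. The new ingredients are the feedback rule in Lemma~\ref{lm:control} and the matching variance inequalities in Appendix~\ref{app:lower}.
\end{remark}

\begin{remark}
A short look-ahead does not help. In the setting of Theorem~\ref{thm:lower}, suppose that for $t\le n$ the path $(W(s))_{s\le t}$ is a function of $(X_0,\dots,X_{t+\ell},\Xi)$, where $\ell\log n=o(n^{2\gamma_k})$. Proposition~\ref{prop:lower} in Appendix~\ref{app:lower} applies to $W$ and the shifted chain $\{X_{\ell+t}\}$. Up to time $n-\ell$, the error for this pair is at most $2\Delta_n+\bigO_P(\sqrt{\ell\log n})$. Hence $n^{-\gamma_k}\Delta_n$ still cannot tend to zero in probability.
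\end{remark}

\section{Application to MCMC output analysis}
\label{sec:app}

Our couplings depend on $P$, $\pi$ and the true mean. Like other SIPs, they are tools for analysis and are not meant to be simulated.

\subsection{Stopping rules}

Under a Wiener-driven coupling, $W$ is a Wiener process in the filtration that it generates jointly with the chain. Every termination time of the sampler, including the fixed-width times of \cite{jones2006}, is a stopping time in that filtration. The strong Markov property and the optional stopping theorem for $W$ are thus available at termination.

Using both kinds of coupling, we can compare all stopping rules at once. For $0\le t\le n$, let $H_t(y_0,\dots,y_t)\in[0,1]$ be the reward for stopping at time $t$, and suppose that $H_t$ is 1-Lipschitz for the norm $\max_s\Vert y_s\Vert$. Define
\[
v_n(X)=\sup_T\E\,H_T\big(n^{-1/2}S_0,\dots,n^{-1/2}S_T\big),
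\]
where $T$ ranges over the stopping times of the chain with values in $\{0,\dots,n\}$. Such a rule may use the whole state of the sampler. Define $v_n(W)$ in the same way, with $\Sigma^{1/2}W(t)$ in place of $S_t$ and with integer-valued stopping times of $W$.

\begin{corollary}
\label{cor:stop}
Under the common assumptions of Theorem~\ref{thm:high}, for each $\gamma>\bar\gamma_k$,
\[
|v_n(X)-v_n(W)|\le Cn^{\gamma-1/2},
\]
where $C$ depends neither on $n$ nor on the rewards.
\end{corollary}

\begin{proof}
Take the chain-driven coupling of Theorem~\ref{thm:high}(a) with $q=1$, and let $T$ be a stopping time of $W$. For each fixed value of $\Xi$, $T$ is a stopping time of the chain. Its expected reward along the chain is therefore at most $v_n(X)$. The rewards along the two paths differ by at most $\min\{1,n^{-1/2}\Delta_n\}$, whose mean is $\bigO(n^{\gamma-1/2})$. This bounds $v_n(W)-v_n(X)$. The Wiener-driven coupling bounds $v_n(X)-v_n(W)$.
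\end{proof}

The bound is $\bigO(n^{-1/3+\varepsilon})$ in general and $\bigO(n^{-4/9+\varepsilon})$ when the third long-run cumulants vanish. For univariate binomial walks, related bounds of orders $n^{-1/4}$ and $n^{-1/3}$, up to logarithms, are due to \cite{kifer2006} and \cite{bartl2025}, respectively. The use of causal couplings to compare stopping problems is standard \citep{acciaio2020}.

\subsection{Batch means estimator}

Let $\hat\Sigma_{\mathrm{BM}}$ be the batch means estimator of $\Sigma$ with batch size $b_n=\lfloor n^\nu\rfloor$, $0<\nu<1$, and work under the assumptions of Corollary~\ref{cor:mcmc}. A theorem of \cite{vats2019}, restated as Theorem~3 in \cite{banerjee2024}, shows that $\hat\Sigma_{\mathrm{BM}}\to\Sigma$ with probability 1 if an SIP holds with exponent $\gamma$ and $b_n^{-1}n^{2\gamma}\log n\to0$. By Corollary~\ref{cor:mcmc}, it suffices that
\[
\nu>\max\{2/(2+\delta),\,1/5\}.
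\]
The condition in \cite{banerjee2024} has $1/2$ in place of $1/5$. The usual choices $\nu=1/2$ and $\nu=1/3$ are now covered when $\delta>2$ and $\delta>4$, respectively. This consequence uses only the rate of the coupling and not its causality.

\appendix

\section{Some preliminary results}
\label{app:prelim}

We work with formal power series in $z=(z_1,\dots,z_d)$. Expectations and Markov operators act on them coefficient by coefficient, so no exponential moments are involved. For a series $F$, let $F^{(j)}$ be its homogeneous part of degree $j$, and let $\{F\}_J$ be its truncation to degrees at most $J$. Let $|F|_j$ be the sum of the absolute values of the coefficients of $F^{(j)}$, summed also over the components if $F$ is vector-valued. We write $P^*$ for the time reversal of $P$, and $\pi(u)=\int u\,d\pi$. Constants $C$ may change from line to line, but do not depend on $n$ or $t$.

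\begin{lemma}
\label{lm:expansion}
Suppose that A$(p)$ holds with $p<\infty$, and put $K=\lfloor p\rfloor$. There are polynomials in $z$,
\[
h_z=1+\sum_{1\le|\alpha|\le K}h_\alpha z^\alpha,\qquad
g_z=1+\sum_{1\le|\alpha|\le K}g_\alpha z^\alpha,\qquad
\Lambda(z)=\sum_{1\le|\alpha|\le K}\frac{\kappa_\alpha}{\alpha!}z^\alpha,
\]
with $h_\alpha,g_\alpha\in L^{p/|\alpha|}(\pi)$, such that, up to degree $K$ and $\pi$-almost everywhere,
\begin{equation}
\label{eq:eigen}
P(e^{z\cdot f}h_z)=e^{\Lambda(z)}h_z,\qquad e^{z\cdot f}P^*g_z=e^{\Lambda(z)}g_z.
\end{equation}
Moreover, $\mathrm{cum}_\alpha(S_n)=n\kappa_\alpha+\bigO(1)$ for $1\le|\alpha|\le K$. In particular, Lemma~\ref{lm:cum} holds.
\end{lemma}

\begin{proof}
The covariance inequality of \cite{davydov1968} gives, by duality,
\[
\Vert P^nu-\pi(u)\Vert_{L^s}\le C\beta(n)^{1/s-1/q}\Vert u\Vert_{L^q},\qquad 1\le s<q,\quad n\ge1,
\]
and the same bound holds for $P^*$. For $1\le j\le K$, put $1/q_j=(j-1)/p+1/r$. By \eqref{eq:Ap}, the norms of the operators $P^n-\pi:L^{q_j}\to L^{p/j}$ are summable over $n\ge0$.

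We solve $P(e^{z\cdot f}h_z)=\lambda(z)h_z$, where $\lambda=1+\sum\lambda_\alpha z^\alpha$, by induction on $j=|\alpha|$. The equation for the coefficient of $z^\alpha$ is $(I-P)h_\alpha=u_\alpha-\lambda_\alpha$, where $h_0=1$ and
\[
u_\alpha=\sum_{0<\alpha'\le\alpha}\frac{P(f^{\alpha'}h_{\alpha-\alpha'})}{\alpha'!}-\sum_{0<\alpha'<\alpha}\lambda_{\alpha'}h_{\alpha-\alpha'}.
\]
By H\"older's inequality, $u_\alpha\in L^{q_j}$. Take $\lambda_\alpha=\pi(u_\alpha)$ and $h_\alpha=\sum_{n\ge0}(P^n-\pi)u_\alpha$. The same argument solves $e^{z\cdot f}P^*g_z=\tilde\lambda(z)g_z$ with $\pi(g_z)=1$. Up to degree $K$,
\[
\lambda\,\pi(g_zh_z)=\pi\big(g_zP(e^{z\cdot f}h_z)\big)=\pi\big(h_ze^{z\cdot f}P^*g_z\big)=\tilde\lambda\,\pi(g_zh_z).
\]
Hence $\lambda=\tilde\lambda$, and \eqref{eq:eigen} holds with $\Lambda=\{\log\lambda\}_K$.

Let $w_n(x)=e^{-n\Lambda(z)}\E_x e^{z\cdot S_n}$, up to degree $K$. We show by induction on $j=|\alpha|$ that its coefficients $w_{n,\alpha}$ are bounded in $L^{p/j}$, uniformly in $n$. The relation $w_{n+1}=e^{-\Lambda}P(e^{z\cdot f}w_n)$ gives $w_{n+1,\alpha}=Pw_{n,\alpha}+u_{n,\alpha}$, where $u_{n,\alpha}$ is bounded in $L^{q_j}$ by the induction hypothesis and H\"older's inequality. Since $w_{0,\alpha}=0$,
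\[
w_{n,\alpha}-\pi(w_{n,\alpha})=\sum_{i<n}(P^i-\pi)u_{n-1-i,\alpha}
\]
is bounded in $L^{p/j}$. By \eqref{eq:eigen}, $\pi(g_zw_n)=1$ for all $n$. This expresses $\pi(w_{n,\alpha})$ through coefficients of lower degree, so it is bounded as well. Therefore $\log\E_\pi e^{z\cdot S_n}-n\Lambda(z)=\log\pi(w_n)$ has bounded coefficients up to degree $K$.
\end{proof}

We will use the envelope
\[
U=1+\Vert f\Vert+\sum_{1\le|\alpha|\le K}\big(|h_\alpha|^{1/|\alpha|}+|g_\alpha|^{1/|\alpha|}\big)\in L^p(\pi).
\]
The coefficients constructed above do not depend on $p$. Under A$(\infty)$ they therefore have all moments, and they define infinite formal series that satisfy \eqref{eq:eigen} in every degree.

The next lemma corrects a small error in total variation without looking ahead.

\begin{lemma}
\label{lm:exact}
Let $\tilde\nu\ll\nu$ be laws of sequences $x_{0:n}$ in a standard Borel space. Suppose that they have the same initial marginal and that $\Vert\tilde\nu-\nu\Vert_{TV}\le a^3$, where $0<a\le1$. From $\tilde Y\sim\tilde\nu$ and independent randomness one can construct $Y\sim\nu$ such that $Y_t$ depends on $\tilde Y$ only through $\tilde Y_{0:t}$, and $\Pr(Y\ne\tilde Y)\le7a$.
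\end{lemma}

\begin{proof}
Let $\ell_t$ be the density of $\tilde\nu$ with respect to $\nu$ on the coordinates $x_{0:t}$, so that $\ell_0=1$. Define
\[
\tau=\min\{t:\ell_t>1+a\},\qquad A_t=\sum_{s=1}^t\E_\nu[\ell_s\I(\tau=s)\mid x_{0:s-1}],\qquad\sigma=\min\{t:A_t>a\}.
\]
Copy $\tilde Y_t$ for $t<\tau\wedge\sigma$. From time $\tau\wedge\sigma$ on, extend the copied part with fresh randomness, using its conditional law under $\nu$. Since $\sigma$ is predictable, the resulting sequence has $\nu$-density
\[
\psi=\ell_n\I(\tau\wedge\sigma>n)+\sum_{t=1}^n\ell_{t-1}\I(\sigma=t\le\tau)+\sum_{t=1}^n\I(\sigma>t)(A_t-A_{t-1}).
\]
The last sum is at most $a$. At most one of the other terms is nonzero, and it is at most $1+a$. So $\psi\le1+2a$. Toss a coin at the outset. With probability $1/(1+2a)$, let $Y$ be the sequence just described. Otherwise draw $Y$, independently of $\tilde Y$, from the $\nu$-density $(1+2a-\psi)/(2a)$. Then $Y\sim\nu$.

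We have $\tilde\nu(\tau\le n)\ge(1+a)\nu(\tau\le n)$, and the two probabilities differ by at most $a^3$. Hence $\E_\nu A_n=\tilde\nu(\tau\le n)\le2a^2$. By Markov's inequality, $\tilde\nu(\sigma\le n)\le2a+a^3$. Thus $\Pr(Y\ne\tilde Y)\le2a+2a^2+2a+a^3\le7a$.
\end{proof}

\paragraph{Source and target.} Replacing $f$ by $\Sigma^{-1/2}f$ changes $\Delta_n$ by a bounded factor and preserves the hypotheses on the cumulants. So we assume from now on that $\Sigma=I$.

We treat both kinds of coupling together by considering two chains, a \emph{source} $(X,f)$ and a \emph{target} $(X',f')$. Both functionals are centered and have asymptotic covariance $I$. Primes mark the objects that belong to the target. A coupling is \emph{source-driven} if each $X'_t$ is a function of $(X_{0:t},\Xi)$, with $\Xi$ independent of $X$. The chains \emph{agree below order $k$} if their long-run cumulants of orders less than $k$ coincide.

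An iid $N(0,I)$ sequence with $f(x)=x$ satisfies A$(\infty)$, and has $\Lambda(z)=\Vert z\Vert^2/2$. A Wiener process consists of such a sequence of increments together with independent Brownian bridges. The bridges can be included in $\Xi$, and the term with index zero is an independent dummy variable. Taking this sequence as the target gives chain-driven couplings, and taking it as the source gives Wiener-driven couplings.

For a stationary target, put $\G_t=\sigma(X'_{0:t})$ and
\begin{equation}
\label{eq:rho}
\rho_{t+1}(z)=e^{z\cdot f'(X'_{t+1})-\Lambda'(z)}\,\frac{h'_z(X'_{t+1})}{h'_z(X'_t)}.
\end{equation}
By \eqref{eq:eigen}, $\E[\rho_{t+1}\mid\G_t]=1$ up to degree $\lfloor p\rfloor$ if the target satisfies A$(p)$, and in every degree if it satisfies A$(\infty)$.

\section{Proofs of Theorem~\ref{thm:upper} and Theorem~\ref{thm:high}(a)}
\label{app:upper}

In this appendix the source satisfies A$(p)$ with $p<\infty$, and $h_z$, $g_z$ and $\Lambda$ are the polynomials of Lemma~\ref{lm:expansion}. The target satisfies A$(\infty)$, and we use its infinite series. The chains agree below order $k$, where $3\le k\le p+1$. Hence $e^{\Lambda-\Lambda'}-1$ has no terms of degree less than $k$.

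\begin{proposition}
\label{prop:upper}
Let both chains be stationary.
\begin{enumerate}[(a)]
\item If $\gamma>\max\{1/p,\gamma_k\}$, there is $c>0$ with the following property. For each $n$ there is a source-driven coupling, in which $X_0'$ is a function of $\Xi$ alone, such that
\[
\Pr\Big(\max_{t\le n}\Vert S_t-S'_t\Vert>n^\gamma\Big)\le Cn^{-c}.
\]
\item If the source satisfies A$(\infty)$ and $\gamma>\bar\gamma_k$, the same holds for any prescribed $c>0$.
\end{enumerate}
\end{proposition}

We first construct a polynomial $Q_t$, adapted to the target, that will encode the conditional moments of the error.

\begin{lemma}
\label{lm:control}
Let the target be stationary. Fix $j_0\in\{0,1\}$, an integer $J\ge k$, and $a>1/\{2+(k-2)2^{k-j_0}\}$. Put $L=n^a$ and $B=n^{a_0}$, where $a_0>0$ is a sufficiently small constant. There are $\G_t$-measurable polynomials $Q_t$ of degree at most $J$, with $Q_0=1$, such that
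\begin{equation}
\label{eq:balance}
\big\{\E[\rho_{t+1}Q_{t+1}\mid\G_t]\big\}_J=\big\{e^{\Lambda-\Lambda'}Q_t\big\}_J.
\end{equation}
Moreover, the time $T=\min\{t:|Q_t-1|_j>L^j/B\text{ for some }j\}$ has these properties.
\begin{enumerate}[(i)]
\item $\Pr(T\le n)=\bigO(n^{-q})$ for every $q>0$.
\item Every moment of $\I(T>t)L^{-j}|Q_{t+1}|_j$ is bounded uniformly in $t$ and $n$.
\end{enumerate}
If $j_0=1$, then $Q_t(0)=1$ for all $t$.
\end{lemma}

\begin{proof}
\emph{Step 1: the feedback rule.} Define damping rates by
\[
\omega_j=B^2L^{-k}\quad(k\le j\le J),\qquad\omega_j=(BL\omega_{j+1})^2\quad(j_0\le j<k).
\]
Then $B^2L^2\omega_j=(B^4L^{2-k})^{2^{k-j}}$ for $j_0\le j\le k$. By the assumption on $a$, we can choose $a_0$ so small that $B^4\le L$ and $\omega_{j_0}\le1/n$. It follows that
\begin{equation}
\label{eq:rates}
\omega_{j_0}\le\dots\le\omega_J\le L^{-2},\qquad(BL\omega_{j+1})^2\le\omega_j\quad(j_0\le j<J).
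\end{equation}
Let $\zeta_{t+1}=\nabla_z\log\rho_{t+1}$. Differentiating $\E[\rho_{t+1}\mid\G_t]=1$ gives $\E[\rho_{t+1}\zeta_{t+1}\mid\G_t]=0$. Therefore \eqref{eq:balance} holds if we define
\begin{equation}
\label{eq:recursion}
Q_{t+1}=\big\{e^{\Lambda-\Lambda'}Q_t+\zeta_{t+1}\cdot V_t\big\}_J,\qquad V_t=\sum_{j=j_0+1}^J\frac{\omega_j}{j}\nabla_zQ_t^{(j)}.
\end{equation}
For $j_0<j\le J$, Euler's identity gives $(z\cdot V_t)^{(j)}=\omega_jQ_t^{(j)}$, and we also have $|V_t|_{j-1}=\omega_j|Q_t|_j$. The polynomial $V_t$ has terms only in degrees $j_0,\dots,J-1$. In particular, $Q_t(0)=1$ if $j_0=1$. For $t<T$ and $j_0\le j<J$,
\begin{equation}
\label{eq:V}
|V_t|_j\le\omega_{j+1}L^{j+1}/B\le L^{j-1}/B.
\end{equation}
The coefficients of $\zeta_{t+1}$ are stationary and have all moments, so (ii) follows from \eqref{eq:recursion} and \eqref{eq:V}.

\emph{Step 2: reduction to autoregressions.} By \eqref{eq:rho},
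\[
\zeta_{t+1}=\eta_{t+1}-z-N(z)+\Theta_{t+1}(z)-\Theta_t(z).
\]
Here $\eta_{t+1}=\zeta_{t+1}(0)$ is a martingale difference, $N=\nabla\Lambda'-z$ has no terms of degree less than two, and $\Theta_t$ is $\nabla_z\log h'_z(X'_t)$ with its constant term removed. Let $\Omega_0$ be the event that all coefficients of degree at most $J$ of $\eta_t$ and $\Theta_t$, for $t\le n$, are bounded by $B$. Since these variables have all moments, $\Pr(\Omega_0^c)=\bigO(n^{-q})$ for every $q$.

Put $\tilde Q_t=\{Q_t-\Theta_t\cdot V_t\}_J$. Then $\tilde Q_0=1$, and for $j_0<j\le J$,
\begin{equation}
\label{eq:AR}
\tilde Q_{t+1}^{(j)}=(1-\omega_j)\tilde Q_t^{(j)}+\eta_{t+1}\cdot V_t^{(j)}+E_{t,j},
\end{equation}
where $E_{t,j}$ is the part of degree $j$ of
\[
(e^{\Lambda-\Lambda'}-1)Q_t-N\cdot V_t-\Theta_{t+1}\cdot(V_{t+1}-V_t)-\omega_j\Theta_t\cdot V_t.
\]
In degree $j_0$ we have simply $Q_{t+1}^{(j_0)}=Q_t^{(j_0)}+\eta_{t+1}\cdot V_t^{(j_0)}$.

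Work on $\Omega_0$ and let $t<T\wedge n$. By \eqref{eq:recursion} and \eqref{eq:V}, $|Q_{t+1}-Q_t|_j\le CL^{j-1}$, and hence $|V_{t+1}-V_t|_{j-1}\le C\omega_jL^{j-1}$. Since the rates are nondecreasing and $\Theta$ has no constant term, for $j_0<j\le J$ we obtain
\begin{gather*}
|N\cdot V_t|_j\le C\omega_jL^{j-1},\qquad|\Theta_{t+1}\cdot(V_{t+1}-V_t)|_j\le CB\omega_jL^{j-1},\\
|\Theta_s\cdot V_s|_j\le CL^{j-2}\qquad(s=t,\,t+1).
\end{gather*}
Also, $|(e^{\Lambda-\Lambda'}-1)Q_t|_j$ vanishes for $j<k$, and is at most $CL^{j-k}=C\omega_jL^j/B^2$ for $j\ge k$. As $B^4\le L$, we conclude that $|E_{t,j}|_j\le C\omega_jL^j/B^2$.

\emph{Step 3: the exit time.} Put $\theta_j=1-\omega_j$ for $j>j_0$, and $\theta_{j_0}=1$. Define
\[
M_{t,j}=\sum_{s<t}\theta_j^{\,t-1-s}\,\I(s<T)\,\eta_{s+1}\cdot V_s^{(j)}.
\]
Solving \eqref{eq:AR} shows that, on $\Omega_0$ and for $t\le T\wedge n$,
\begin{equation}
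\label{eq:exit}
|Q_t-1|_j\le|M_{t,j}|_j+CL^j/B^2,\qquad j_0\le j\le J.
\end{equation}
We have $M_{t,J}=0$. For $t\le n$ the squared weights in $M_{t,j}$ sum to at most $1/\omega_j$; when $j=j_0$ this is because $n\le1/\omega_{j_0}$. Burkholder's and Minkowski's inequalities, with \eqref{eq:V} and \eqref{eq:rates}, now give, for $j<J$ and every $q\ge2$,
\[
\big(\E|M_{t,j}|_j^q\big)^{1/q}\le C_q\,\omega_j^{-1/2}\omega_{j+1}L^{j+1}/B\le C_qL^j/B^2.
\]
Outside an event of probability $\bigO(nB^{-q})$, we therefore have $|M_{t,j}|_j\le L^j/(2B)$ for all $j$ and all $t\le n$. For large $n$, \eqref{eq:exit} then rules out $T\le n$ on $\Omega_0$. Since $q$ is arbitrary, (i) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
It suffices to consider large $n$. Take $j_0=0$ in case (a) and $j_0=1$ in case (b). Choose $a<b<\gamma$ such that Lemma~\ref{lm:control} applies to $a$ and $pb>1$. In case (b) we may take $p$ as large as we please. Put $R=n^b$, and choose an integer $J\ge\max\{k,p\}$ with $(L/R)^J\le R^{-p}$. Let $Q_t$ and $T$ be as in Lemma~\ref{lm:control}, and define the envelope $U'$ with the coefficients of degree at most $J$.

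\emph{Step 1: from polynomials to densities.} Let $\varphi$ be the probability density on $\R^d$ proportional to $(1+\Vert y\Vert^2/R^2)^{-s_0}$. Since $b<\gamma$, we can fix $s_0$ so large that
\begin{equation}
\label{eq:tail}
\int_{\Vert y\Vert>n^\gamma/2}\varphi(y)\,dy\le CR^{-p}.
\end{equation}
For a polynomial $F$, define the function $[F]=F(-\nabla)\varphi$ and the submultiplicative norm $\Vert F\Vert_R=\sum_jR^{-j}|F|_j$. All polynomials below have degrees bounded independently of $n$. Since $|\partial^\alpha\varphi|\le C_\alpha R^{-|\alpha|}\varphi$,
\begin{equation}
\label{eq:pointwise}
\big|[F](y)\big|\le C\Vert F\Vert_R\,\varphi(y),\qquad\int[F](y)\,dy=F(0).
\end{equation}
For an integer $0\le i\le J$, a number $s\in[i,i+1]$ and $v\in\R^d$,
\begin{equation}
\label{eq:taylor}
\int\Big|[F](y-v)-\big[F\{e^{z\cdot v}\}_i\big](y)\Big|\,dy\le C\Vert F\Vert_R\,(\Vert v\Vert/R)^s.
\end{equation}
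For $\Vert v\Vert\le R$ this is Taylor's theorem with integral remainder. For $\Vert v\Vert>R$ it follows by bounding each term separately.

Below, $\Vert\cdot\Vert_1$ is the norm of $L^1(dy\,\pi(dx))$ on $\R^d\times\X$. One step of the Markov chain $(S_t,X_t)$ acts on densities by the $L^1$ contraction
\[
(\K m)(y,x)=\int P^*(x,dx_0)\,m(y-f(x),x_0).
\]
Regard $[Fg_z]$ as the function $(y,x)\mapsto[Fg_z(x)](y)$. We claim that
\begin{equation}
\label{eq:source}
\big\Vert\K[Fg_z]-[F\{e^\Lambda\}_J\,g_z]\big\Vert_1\le C\Vert F\Vert_R\,R^{-p}.
\end{equation}
Indeed, $\K[Fg_z](y,x)=\sum_{|\alpha|\le K}P^*g_\alpha(x)\,[Fz^\alpha](y-f(x))$, where $g_0=1$. Apply \eqref{eq:taylor} to the term with index $\alpha$, with $i=K-|\alpha|$ and $s=p-|\alpha|$. The total error is at most $C\Vert F\Vert_RR^{-p}$, because $|P^*g_\alpha|\,\Vert f\Vert^{p-|\alpha|}$ is $\pi$-integrable. What remains is $[F\{e^{z\cdot f}P^*g_z\}_K]$, which equals $[F\{e^\Lambda g_z\}_K]$ by \eqref{eq:eigen}. The terms of $\{e^\Lambda\}_J\,g_z$ that are missing from $\{e^\Lambda g_z\}_K$ have integrable coefficients and degree larger than $p$. This proves \eqref{eq:source}.

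\emph{Step 2: approximate conditional densities.} In this step and the next, $\E$ is expectation under the law $\nu$ of the stationary target. Define
\[
F_t=\{Q_t\,h'_z(X_t')\}_J,\qquad m_t(y,x)=[F_t\,g_z(x)](y-S_t'),\qquad\hat m_t=\I(T>t)\,m_t.
\]
By Lemma~\ref{lm:control}(ii), on $\{T>t\}$ we have
\begin{equation}
\label{eq:F}
|F_t|_j+|F_{t+1}|_j\le H_tL^j\qquad\text{for all }j,
\end{equation}
where $H_t$ is a random variable whose moments are bounded uniformly in $t$ and $n$. By \eqref{eq:rho} and \eqref{eq:balance},
\begin{equation}
\label{eq:target}
\E\big[\{F_{t+1}e^{z\cdot f'(X'_{t+1})}\}_J\mid\G_t\big]=\{e^\Lambda F_t\}_J.
\end{equation}

We compare both $\E[\hat m_{t+1}\mid\G_t]$ and $\K\hat m_t$ with the function
\begin{equation}
\label{eq:common}
\I(T>t)\,\big[\{e^\Lambda F_t\}_J\,g_z(x)\big](y-S_t'),
\end{equation}
measuring errors by $\E\Vert\cdot\Vert_1$. In $\hat m_{t+1}$, first replace $\I(T>t+1)$ by $\I(T>t)$. By \eqref{eq:F} and the Cauchy--Schwarz inequality, this costs at most $C\Pr(T\le n)^{1/2}$. Next expand the translation by $f'(X'_{t+1})$, using \eqref{eq:taylor} with $i=s=J$. This costs $CR^{-J}$. Then discard the terms of $F_{t+1}\{e^{z\cdot f'(X'_{t+1})}\}_J$ of degree larger than $J$. By \eqref{eq:F}, this costs $C(L/R)^J$. By \eqref{eq:target}, the conditional expectation of what is left is \eqref{eq:common}.

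For $\K\hat m_t$, apply \eqref{eq:source} with $F=F_t$, and discard the terms of $F_t\{e^\Lambda\}_J$ of degree larger than $J$. This again leads to \eqref{eq:common}, at a cost of $CR^{-p}+C(L/R)^J$. Altogether, for $t<n$,
\begin{equation}
\label{eq:intertwine}
\E\big\Vert\E[\hat m_{t+1}\mid\G_t]-\K\hat m_t\big\Vert_1\le CR^{-p}.
\end{equation}

We now make the densities nonnegative and localize them. Put
\[
\mu_t(y,x)=\max\{\hat m_t(y,x),0\}\;\I\big(\Vert y-S_t'\Vert\le n^\gamma/2\big).
\]
On $\{T>t\}$ we have $\Vert Q_t-1\Vert_R\le C/B$. If also $U(x)\le c_0R$ and $U'(X_t')\le c_0R$ with $c_0\le1$, then $\Vert F_tg_z(x)-1\Vert_R\le C(c_0+1/B)$. For a small constant $c_0$ and large $n$, \eqref{eq:pointwise} then shows that $m_t(\cdot,x)\ge0$. In all cases,
\[
|\hat m_t(y,x)|\le C\big(1+U(x)/R\big)^K\big(1+U'(X_t')/R\big)^J\varphi(y-S_t').
\]
Since $U\in L^p(\pi)$, $K\le p$, and $U'$ has all moments, the negative part of $\hat m_t$ has expected integral at most $CR^{-p}$. Together with \eqref{eq:tail}, this gives
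\begin{equation}
\label{eq:positive}
\E\Vert\mu_t-\hat m_t\Vert_1\le CR^{-p}.
\end{equation}
So \eqref{eq:intertwine} also holds with $\mu$ in place of $\hat m$.

\emph{Step 3: sampling.} Write $\mu_t(x'_{0:t};y,x)$ to display the dependence on the path of the target, and put
\[
\bar\mu_t(x'_{0:t-1};y,x)=\int\mu_t(x'_{0:t};y,x)\,P'(x'_{t-1},dx'_t).
\]
We generate a sequence $\tilde X'$ while the source runs. Draw $\tilde X_0'\sim\pi'$ independently of $X$. Draw $Z\in\R^d$ from the density proportional to $\mu_0(\tilde X_0';\cdot\,,X_0)$, and put $Y_t=(Z+S_t,X_t)$. At time $t\ge1$, draw $\tilde X_t'$ from
\[
\frac{\mu_t(\tilde X'_{0:t-1},x';Y_t)}{\bar\mu_t(\tilde X'_{0:t-1};Y_t)}\,P'(\tilde X'_{t-1},dx').
\]
If a normalizing constant is zero or infinite, declare failure and use the kernel $P'$ from then on. The law $\tilde\nu$ of $\tilde X'_{0:n}$ is absolutely continuous with respect to $\nu$ and has initial marginal $\pi'$. If there is no failure, each $\mu_t$ is positive at the realized point. The partial sums $\tilde S'_t$ of $f'(\tilde X'_t)$ then satisfy
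\begin{equation}
\label{eq:close}
\Vert S_t-\tilde S_t'\Vert\le\Vert Z\Vert+n^\gamma/2\le n^\gamma\qquad(t\le n).
\end{equation}

Let $\Gamma_t$ be the density of $(\tilde X'_{0:t},Y_t)$, on the event of no failure up to time $t$, with respect to $\nu\otimes dy\otimes\pi$. Since $\int m_0(y,x)\,dy=1$, \eqref{eq:positive} gives $\E\Vert\Gamma_0-\mu_0\Vert_1\le CR^{-p}$. The source moves independently of the auxiliary randomness, so
\[
\Gamma_t=(\K\Gamma_{t-1})\,\mu_t/\bar\mu_t,
\]
where the ratio is read as zero at failure. Integrating over $x_t'$ gives
\[
\E\Vert\Gamma_t-\mu_t\Vert_1\le\E\Vert\K\Gamma_{t-1}-\bar\mu_t\Vert_1\le\E\Vert\Gamma_{t-1}-\mu_{t-1}\Vert_1+CR^{-p}.
\]
Thus $\E\Vert\Gamma_n-\hat m_n\Vert_1\le CnR^{-p}$. By \eqref{eq:pointwise}, the integral of $\hat m_n$ is $\I(T>n)Q_n(0)$. Lemma~\ref{lm:control} now yields
\[
\E\Big|\iint\Gamma_n\,dy\,\pi(dx)-1\Big|\le\varepsilon_n:=CnR^{-p}+(1-j_0)/B.
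\]
It follows that failure has probability at most $\varepsilon_n$. Since $d\tilde\nu/d\nu\ge\iint\Gamma_n\,dy\,\pi(dx)$, it also follows that $\Vert\tilde\nu-\nu\Vert_{TV}\le\varepsilon_n$.

Lemma~\ref{lm:exact} converts $\tilde X'$ into a sequence $X'$ whose law is exactly $\nu$. The resulting coupling is source-driven, and $X_0'$ depends only on the auxiliary randomness. By \eqref{eq:close}, the probability in the proposition is at most $\varepsilon_n+7\varepsilon_n^{1/3}$. In case (a) this is $\bigO(n^{-c})$ for some $c>0$. In case (b), $\varepsilon_n=Cn^{1-pb}$ and $p$ is arbitrary.
\end{proof}

Theorem~\ref{thm:high}(a) is Proposition~\ref{prop:upper}(b), applied once with a Gaussian target and once with a Gaussian source.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (a), take the chain as the source and the Gaussian sequence as the target. For (b), exchange them. If the source satisfies A$(\infty)$, use a finite $p>\max\{1/\gamma,k\}$. In either case Proposition~\ref{prop:upper}(a) applies. We allow arbitrary initial distributions for both chains. We join finite-horizon couplings over dyadic epochs, separating them by the decoupling device of \cite{berbee1979}.

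Put $t_i=2^i$, $s_i=t_i+i$ and $n_i=t_{i+1}-s_i$ for $i\ge1$. Run the target with independent randomness up to time $t_1$. Suppose that the construction is complete up to time $t_i$, and let $\mathcal H_i$ be the $\sigma$-field of everything observed or drawn by then.

At time $s_i$, use a maximal coupling of $P^i(X_{t_i},\cdot)$ and $\pi$ to draw a state $X_0^*$, given $(X_{t_i},X_{s_i})$. Then $X_0^*\sim\pi$ is independent of $\mathcal H_i$, and
\[
\Pr(X_0^*\ne X_{s_i}\mid\mathcal H_i)=\Vert P^i(X_{t_i},\cdot)-\pi\Vert_{TV}.
\]
If the two states agree, put $X_t^*=X_{s_i+t}$. Otherwise run $X^*$ from $X_0^*$ with fresh randomness. In this way $X^*$ is a stationary $P$-chain, independent of $\mathcal H_i$.

Run the target from $t_i$ to $s_i$ with fresh randomness, and draw $X_0^{\prime*}\sim\pi'$ by the analogous maximal coupling. Apply Proposition~\ref{prop:upper}(a) to $X^*$ with horizon $n_i$, drawing its auxiliary variable conditionally on the initial state of the target being $X_0^{\prime*}$. This gives a path $X^{\prime*}$. Put $X'_{s_i+t}=X^{\prime*}_t$ for $t\le n_i$ if $X'_{s_i}=X_0^{\prime*}$. Otherwise continue $X'$ with fresh randomness.

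The chain $X^*$ is independent of $(\mathcal H_i,X'_{t_i:s_i},X_0^{\prime*})$. Conditionally on these, $X^{\prime*}$ is therefore a $P'$-chain started at $X_0^{\prime*}$. Hence $X'$ has the required law. The coupling is source-driven by construction.

Condition \eqref{eq:Ap} implies $\sum_i\beta(i)<\infty$. So under stationarity, with probability 1,
\[
\sum_i\Vert P^i(X_{t_i},\cdot)-\pi\Vert_{TV}<\infty\qquad\text{and}\qquad\sum_{t_i<t\le s_i}\Vert f(X_t)\Vert\le i^3\ \text{ for all large }i.
\]
The second statement follows from Markov's inequality and the Borel--Cantelli lemma. Both are tail events, so by Harris ergodicity they have probability 1 under every initial distribution. The same is true for the target. By L\'evy's conditional Borel--Cantelli lemma, both maximal couplings succeed for all large $i$. Since $\sum_in_i^{-c}<\infty$, the finite-horizon coupling has error at most $n_i^\gamma$ for all large $i$. The error accumulated during epoch $i$ is thus eventually at most $2i^3+2^{i\gamma}$. Summing over $i\le\log_2n$ gives $\bigO(n^\gamma)$.
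\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Theorem~\ref{thm:high}(b)}
\label{app:lower}

In a source-driven coupling, $X$ is a Markov chain with kernel $P$ with respect to the joint filtration $\F_t=\sigma(X_{0:t},X'_{0:t})$. This is the only consequence of causality that we use.

\begin{proposition}
\label{prop:lower}
Let both chains be stationary and satisfy A$(p)$, where $2k\le p<\infty$. Suppose that they agree below order $k$ and differ in some long-run cumulant of order $k$. Consider any coupling in which $X$ is a $P$-chain with respect to $\{\F_t\}$. Let $n^{1/p}\le R\le n^{1/2}$, and put $\vartheta=\Pr(\max_{t\le n}\Vert S_t-S_t'\Vert>R)$. Then
\begin{equation}
\label{eq:lower}
1-\vartheta\le CnR^{-p}+CR^{k-2}\left\{\frac{R^2}n\Big(\frac{R^2}n+\vartheta+nR^{-p}\Big)\right\}^{2^{-k}},
\end{equation}
where $C$ does not depend on $n$, $R$ or the coupling.
\end{proposition}

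\begin{proof}
\emph{Step 1: conditional moments.} Choose a unit vector $u$ at which the degree $k$ part of $\Lambda-\Lambda'$ takes a value $c\ne0$. Restrict all series to the line through $u$, so that $z$ is now a scalar, and work up to degree $k$. Then $e^{\Lambda-\Lambda'}=1+cz^k$. Put
\[
D_t=u\cdot(S_t-S_t'),\qquad\Phi_t(z)=e^{zD_t}\,\frac{h_z(X_t)}{h'_z(X_t')}.
\]
By \eqref{eq:rho},
\begin{equation}
\label{eq:cancel}
\rho_{t+1}\Phi_{t+1}=e^{z(D_t+u\cdot f(X_{t+1}))-\Lambda'(z)}\,\frac{h_z(X_{t+1})}{h_z'(X_t')}.
\end{equation}
The right side does not involve $X'_{t+1}$. The hypothesis on the coupling and \eqref{eq:eigen} therefore give
\begin{equation}
\label{eq:key}
\E[\rho_{t+1}\Phi_{t+1}\mid\F_t]=(1+cz^k)\Phi_t.
\end{equation}
Write $\rho_{t,j}$ and $\Phi_{t,j}$ for the coefficients of $z^j$, and define
\[
\tau=\min\big\{t\ge0:\max\{|D_t|,U(X_t),U'(X_t')\}>R\big\},\qquad a_{t,j}=\E[\Phi_{t,j}\,\I(\tau>t)\mid\G_t].
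\]
Then $|a_{t,j}|\le CR^j$, $a_{t,0}=\Pr(\tau>t\mid\G_t)$, and
\begin{equation}
\label{eq:tau}
\Pr(\tau\le n)\le\vartheta+CnR^{-p}.
\end{equation}
Let $b_{t,j}=\E[a_{t+1,j}\mid\G_t]-a_{t,j}$. Multiply \eqref{eq:key} by $\I(\tau>t)$ and condition on $\G_t$. Since $\rho_{t+1}$ is $\G_{t+1}$-measurable, for $0\le j\le k$ we get
\begin{equation}
\label{eq:drift}
b_{t,j}=c\,\I(j=k)\,a_{t,0}-\sum_{i=0}^{j-1}\E[\rho_{t+1,j-i}\,a_{t+1,i}\mid\G_t]-e_{t,j},
\end{equation}
where $e_{t,j}$ is the coefficient of $z^j$ in $\E[\I(\tau=t+1)\rho_{t+1}\Phi_{t+1}\mid\G_t]$. The events $\{\tau=t+1\}$ are disjoint, so \eqref{eq:cancel} and $R\ge n^{1/p}$ give
\[
\sum_{t<n}\E|e_{t,j}|\le C\,\E\Big(R+\max_{t\le n}U(X_t)\Big)^j\le CR^j.
\]

\emph{Step 2: a drift requires variance at lower orders.} Put
\[
A_j=\sum_{t<n}\E\,\Var(a_{t+1,j}\mid\G_t),\qquad x_j=R^{1-j}(A_j/n)^{1/2}.
\]
For $1\le i\le k$, the coefficient $\rho_{t+1,i}$ has conditional mean zero given $\G_t$. Its second moment is bounded, because $2k\le p$. Each term in the sum in \eqref{eq:drift} is thus a conditional covariance, and the Cauchy--Schwarz inequality yields
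\begin{align}
\sum_{t<n}\E\big|b_{t,j}-c\,\I(j=k)\,a_{t,0}\big|&\le CR^j+C\sum_{i<j}(nA_i)^{1/2}\notag\\
&\le CnR^{j-2}\Big(\frac{R^2}n+\sum_{i<j}x_i\Big).\label{eq:driftbound}
\end{align}

\emph{Step 3: variance requires a drift.} By telescoping,
\begin{equation}
\label{eq:telescope}
A_j=\E a_{n,j}^2-\E a_{0,j}^2-\sum_{t<n}\E\Big[b_{t,j}\big(a_{t,j}+\E[a_{t+1,j}\mid\G_t]\big)\Big].
\end{equation}
For $j=0$ we have $0\le a_{t,0}\le1$, $1-\E a_{0,0}^2\le2\Pr(\tau=0)$, and $\sum_{t<n}\E|b_{t,0}|=\Pr(0<\tau\le n)$. Hence
\begin{equation}
\label{eq:x0}
x_0^2\le2\,\frac{R^2}n\,\Pr(\tau\le n).
\end{equation}
For $1\le j<k$, \eqref{eq:telescope}, \eqref{eq:driftbound} and the bound $|a_{t,j}|\le CR^j$ give
\[
x_j^2\le C\Big(\frac{R^2}n+\sum_{i<j}x_i\Big).
\]
Put $y=R^2/n+x_0$, so that $y\le3$. By induction, $x_j\le Cy^{2^{-j}}$ for $0\le j<k$.

\emph{Step 4: order $k$.} We have $|\sum_{t<n}\E b_{t,k}|=|\E a_{n,k}-\E a_{0,k}|\le CR^k$, while $\sum_{t<n}\E a_{t,0}\ge n\Pr(\tau>n)$. So \eqref{eq:driftbound} with $j=k$ gives
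\[
|c|\Pr(\tau>n)\le CR^{k-2}\Big(\frac{R^2}n+\sum_{i<k}x_i\Big)\le CR^{k-2}\,(y^2)^{2^{-k}}.
\]
Now \eqref{eq:lower} follows from \eqref{eq:x0} and \eqref{eq:tau}.
\end{proof}

Both of the remaining proofs apply Proposition~\ref{prop:lower} to the chain and the Gaussian sequence, taking the driving process as the source.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may take $p$ finite. Note that $p>1/\gamma_k>2k$. It suffices to treat $\varepsilon\le1$. Put $R=\varepsilon n^{\gamma_k}$. Then $nR^{-p}\to0$, and \eqref{eq:lower} gives
\[
\Pr(\Delta_n\le R)\le o(1)+C\big(R^{1/\gamma_k}/n\big)^{2^{-k}}=o(1)+C\varepsilon^{\,k-2+2^{1-k}}\le o(1)+C\varepsilon.
\]
On the event $\{n^{-\gamma_k}\Delta_n\to0\}$ we have $\Delta_n\le\varepsilon n^{\gamma_k}$ for all large $n$. By Fatou's lemma this event has probability at most $C\varepsilon$ for every $\varepsilon>0$, so it is null.
\end{proof}

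\begin{proof}[Proof of Theorem~\ref{thm:high}(b)]
Put $R=n^\gamma$ and take a finite $p\ge\max\{2k,2/\gamma\}$, so that $nR^{-p}\le1/n$. If a causal coupling has $\vartheta\le1/n$, then \eqref{eq:lower} gives
\[
1-\frac1n\le\frac Cn+C\big(R^{1/\bar\gamma_k}/n\big)^{2^{1-k}}.
\]
Since $\gamma<\bar\gamma_k$, the right side tends to zero. The inequality therefore fails for all large $n$.
\end{proof}

\end{document}
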